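\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{informal}{Theorem (informal)}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sph}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}

\title{Deep Networks and the Multiple Manifold Problem\\ in High Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multiple manifold problem, a deep ReLU network is trained from random initialization to separate two submanifolds of the unit sphere. General guarantees for learning on a curved $d$-dimensional manifold pay for a cover of the manifold, whose size is exponential in $d$. We show that this cost can be avoided. For analytic manifolds with separation $\Delta$ and reach above $1/\sqrt2$, stochastic gradient descent succeeds with width, updates and samples $d^{O(\log(1/\Delta))}$. This holds for every data distribution, with polynomial dependence on depth and polylogarithmic dependence on ambient dimension. The order of the exponent is optimal among all learning rules. The constant $1/\sqrt2$ is sharp for the kernel regime: below it, there are connected analytic manifolds of bounded diameter and constant separation on which no dot-product kernel predictor of polynomial norm asymptotically improves on the hinge risk of the zero function. These hard instances are nearly isometric to linearly separable ones. At arbitrary curvature, we prove that polynomial resources suffice for manifolds generated by polynomial maps with a bounded coefficient operator. The proofs construct polynomial certificates whose degree does not depend on the dimension.
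\end{abstract}

\section{Introduction}

Buchanan, Gilboa and Wright \cite{BGW} introduced the multiple manifold problem to ask how the dimension $d$, the curvature and the separation $\Delta$ of two classes determine the resources a deep network needs to tell them apart. They solved it for two coaxial circles, and Wang et al.\ \cite{WBGW} solved it for general smooth curves. The data that motivate the problem have much larger intrinsic dimension, with estimates of 26 for CIFAR-10 and 43 for ImageNet \cite{Pope}. A sample that covers such a manifold at resolution $\Delta$ has on the order of $\Delta^{-d}$ points. For manifold structure to explain learning in these dimensions, a network must be able to separate curved manifolds without covering them.

For data on a sphere, kernel methods with $\mathrm{poly}(d)$ samples learn polynomials of bounded degree \cite{GMMM}. The discussion in \cite[Section 4]{BGW} identifies the difficulty of connecting this degree with nonlinear geometry. We make that connection and find the exact curvature scale at which it fails. We measure curvature by the reach, which is $1$ for a great sphere and at most $1/\kappa$ for a manifold of curvature $\kappa$.

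\begin{informal}
Let two analytic $d$-dimensional manifolds have separation $\Delta$ and reach at least $\tau$. If $\tau>1/\sqrt2$, a randomly initialized deep ReLU network learns to separate them with resources $(1/\Delta)^{O(\log d)}$. If $\tau<1/\sqrt2$, the kernel regime can require resources superpolynomial in $d$, even for constant $\Delta$.
\end{informal}

Our contributions are as follows.
\begin{itemize}
\item \emph{Learning without covering.} Theorem~\ref{thm:main} replaces the exponent $d$ of the covering bound by $O(\log d)$. For general reach, it needs a cover only at scale just below twice the reach, however small $\Delta$ is.
\item \emph{Matching lower bounds.} Theorem~\ref{thm:hard} shows that $1/\sqrt2$ is sharp for kernels. It also shows that a map which nearly preserves all distances can turn an easy instance into a hard one. Theorem~\ref{thm:opt} shows that no learning rule improves the order of the exponent, and that analyticity cannot be weakened to smoothness.
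\item \emph{Arbitrary curvature.} Theorem~\ref{thm:gen} gives resources polynomial in $d$ under a norm condition on the map that generates the data. It allows singularities and self-intersections.
\end{itemize}

\subsection{Related Work}

\paragraph{Learning on manifolds.}
The training guarantees of \cite{BGW,WBGW} are for $d=1$. Results on approximation \cite{CJLZ}, classification \cite{NN} and manifold fitting \cite{FMN} allow any $d$, at a cost exponential in $d$. Separation by random layers is controlled by the sizes of covers of the classes \cite{DGJS,LY}. Kiani, Wang and Weber \cite{KWW} relate reach to hardness of learning when $d$ is fixed and the ambient dimension grows; their positive results also use covers. Bounds polynomial in the dimension are available for spheres \cite{GMMM} and for certain log-concave distributions \cite{BK}. We know of no earlier distribution-free training guarantee, polynomial in $d$, for general nonlinear manifolds of either kind treated here.

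\paragraph{Analyses of training.}
Our passage from a certificate to a trained network is standard in outline. It combines the perceptron argument, as used for wide networks in \cite{JT,CG,CCZG}, with the kernel concentration theorem of \cite{BGW} and the familiar kernel norm bound for polynomials \cite{DFS,ADHLW}. The new work is the construction of the certificates and the lower bounds.

\section{Problem Formulation and Main Results}

\subsection{Data Model and Network Definitions}

The classes are compact sets $\M_\pm\subset\Sph^{n_0-1}$, $n_0\ge3$, at Euclidean distance at least $\Delta\in(0,1/2]$. The label is $f_\star=\pm1$ on $\M_\pm$. We assume nothing else about their relative position. For complex vectors, $|\cdot|$ is the Hermitian norm and $\ip\cdot\cdot$ is bilinear.

A set has \emph{reach} at least $\tau$ if every point of $\R^{n_0}$ at distance less than $\tau$ from it has a unique nearest point in it. A compact $d$-dimensional submanifold $\M\subset\Sph^{n_0-1}$ without boundary is \emph{$(\tau,\varrho)$-analytic} if it has reach at least $\tau$ and every $p\in\M$ has a holomorphic chart
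\[
\gamma_p:\{u\in\C^d:|u|<\varrho\}\to\{z\in\C^{n_0}:|z|\le2\}.
\]
We require that $\gamma_p$ map real points into $\M$, that $\gamma_p(0)=p$, and that $D\gamma_p(0)$ be an isometry from $\R^d$ onto $T_p\M$. The manifold need not be connected. An \emph{$r$-net} of a set is a subset within distance $r$ of each of its points.

The network is that of \cite{BGW}, with $L\ge2$ hidden layers of width $n$:
\[
f_\theta(x)=W^{L+1}[W^L\cdots[W^1x]_+\cdots]_+.
\]
The initial weights $\theta_0$ are independent, $\mathcal N(0,2/n)$ in the hidden layers and $\mathcal N(0,1)$ in the last layer. Gradients take the derivative of the ReLU at zero to be zero. Whereas \cite{BGW} use full-batch descent on the square loss, we train all layers by stochastic gradient descent on the hinge loss:
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k+\frac1{4nL}\,\mathbf 1\{f_\star(x_k)f_{\theta_k}(x_k)<1\}\,f_\star(x_k)\nabla f_{\theta_k}(x_k).
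\end{equation}
A step at which the indicator equals one is an \emph{update}.

\subsection{Training Dynamics and Certificates}

For a polynomial $g(x)=\sum_j\ip{T_j}{x^{\otimes j}}$ with symmetric tensors $T_j$, put
\[
\|g\|_*=\sum_j2^j\|T_j\|_F .
\]
This norm is submultiplicative and bounds $|g|$ on the sphere. We call $g$ a \emph{certificate} if $f_\star g\ge1$ on $\M_+\cup\M_-$. It is a margin version of the certificate in \cite{BGW}.

\begin{proposition}\label{prop:dyn}
There is an absolute constant $C_0$ with the following property. Suppose there is a certificate of norm at most $\Gamma$, and that for some $D\ge1$ each class has $\epsilon$-nets of size at most $(2/\epsilon)^D$ for all $\epsilon\in(0,1]$. Let $\delta\le1/e$ and
\[
\Lambda=\Gamma D\cdot L\log(n_0)\log(1/\delta),\qquad n\ge\Lambda^{C_0}.
\]
With probability at least $1-\delta$ over $\theta_0$, the iteration \eqref{eq:sgd} makes at most $U=\Lambda^{C_0}\log n$ updates on every infinite sequence of points of $\M_+\cup\M_-$.
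\end{proposition}

We then say that the instance has \emph{complexity} at most $\Gamma D$. Suppose the points are drawn independently from any distribution $\mu$ on $\M_+\cup\M_-$. On the event in the proposition we obtain two conclusions.
\begin{enumerate}
\item A uniformly chosen iterate among the first $N$ has expected test error at most $U/N$, since each mistake causes an update.
\item Almost surely, the network reached after the last update classifies \emph{every} point of $\operatorname{supp}\mu$ correctly. Indeed, a margin violation at one such point persists on a set of positive measure and causes a later update. If $\mu$ has full support, the network separates the two manifolds exactly.
\end{enumerate}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $\M_\pm$ be $(\tau,\varrho)$-analytic of dimension $d$. Let $r<2\tau$, and suppose each has an $r$-net of at most $K$ points. Then the instance has complexity at most
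\[
K^C(2d)^{C\log(1/\Delta)},\qquad C=C(\tau,\varrho,r).
\]
In particular, if $\tau>1/\sqrt2$, the complexity is at most $(2d)^{C\log(1/\Delta)}$ with $C=C(\tau,\varrho)$.
\end{theorem}

The second statement has no hypothesis on volume, diameter or density. Its threshold cannot be lowered.

\begin{theorem}\label{thm:hard}
Fix $\tau<1/\sqrt2$. There are constants $\Delta,\varrho,C>0$ and, for each $d$, random $d$-dimensional manifolds $\M_\pm$ in dimension $n_0=Cd$, carrying distributions $\mu_\pm$, with the following properties. For each fixed $s$, with probability tending to one as $d\to\infty$:
\begin{enumerate}
\item[(i)] The manifolds are connected, $(\tau,\varrho)$-analytic and $\Delta$-separated, and have intrinsic diameter at most $3$.
\item[(ii)] A bijection that changes all distances by at most one percent maps them to a pair with a linear certificate of norm $O(d)$.
\item[(iii)] Uniformly over kernels $\sum_jb_j\ip x{x'}^j$ with $b_j\ge0$ and $\sum_jb_j\le1$, and over functions $g$ of RKHS norm at most $d^s$,
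\[
\frac12\int[1-g]_+\,d\mu_++\frac12\int[1+g]_+\,d\mu_-\ge1-o(1).
\]
\end{enumerate}
\end{theorem}

Part (iii) rules out certificates of polynomial norm. It covers the normalized neural tangent kernel of every depth, and hence every predictor built from that kernel by polynomially many steps of polynomial size.

\begin{theorem}\label{thm:opt}
Fix $\tau<1$. There are $c,\varrho>0$ such that the following holds for all large $d$ and all $\Delta\in[\exp(-d^{1/3}),c]$. Some set of $N\ge d^{c\log(1/\Delta)}$ points has every labeling realized by two $\Delta$-separated $(\tau,\varrho)$-analytic $d$-spheres. If analyticity is replaced by dimension-free bounds on the derivatives of each order, the same holds with constant $\Delta$ and $N\ge e^{cd}$.
\end{theorem}

Consequently, any learning rule given $N/2$ uniform samples from this set has expected error at least $1/4$ on some instance.

By Theorem~\ref{thm:hard}, high curvature calls for an assumption on the embedding. Call $\M$ \emph{$(k,B)$-generated in dimension $d$} if
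\[
\M=\Big\{\frac{\Phi(t)}{|\Phi(t)|}:t\in\R^d,\ |t|\le1,\ \Phi(t)\ne0\Big\},\qquad\Phi(t)=A(1,t,t^{\otimes2},\dots,t^{\otimes k}),
\]
where $\|A\|_{\rm op}\le B$ and each point of $\M$ is attained at some $t$ with $|\Phi(t)|\ge1$. The matrix $A$ may be singular. Examples include the rank-one tensors of a fixed order, and the unit-norm matrices of rank at most $m$ (with $k=2$ and $B=2m$).

\begin{theorem}\label{thm:gen}
If $\M_\pm$ are $(k,B)$-generated in dimension $d$, the instance has complexity at most $(2d)^C$, where $C=C(k,B,\Delta)$.
\end{theorem}

\section{Key Proof Elements}

\subsection{Certificates by Continuation Along Chords}

Inside the reach tube, the squared distance to an analytic manifold is analytic, with bounds that do not depend on $d$. A chord of length less than $2\tau$ stays in this tube. The Taylor series at one endpoint therefore determines the squared distance at the other. After a conformal change of variable, as in Mittag-Leffler summation and Barvinok's interpolation method \cite{Bar}, $O(\log(1/\Delta))$ terms give accuracy $\Delta^2$. A second polynomial detects segments that leave the tube.

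The threshold comes from a property of the sphere. At any scale above $\sqrt2$, every subset has a net of bounded size. Boundedly many Taylor expansions thus suffice when $2\tau>\sqrt2$.

\subsection{Certificates from a Random Search}

For a generated manifold, each linear measurement of $\Phi(t)$ is a polynomial with bounded Frobenius norm. As in weak regularity lemmas \cite{FK}, such a polynomial is sensitive to few directions. A random search that moves in those directions finds an approximate preimage of a data point with probability bounded below independently of $d$. We approximate a smoothed form of this probability by a polynomial in the data point.

\subsection{Hiding a Separator by Random Projection}

The manifold $\{t^{\otimes2}:|t|=1\}$ has reach $1/\sqrt2$. We add a small quartic term in a different subspace for each class, and project randomly to $O(d)$ dimensions. The projection preserves the geometry, as in \cite{BW}. A Hermite computation from the low-degree method \cite{KWB} shows that bounded-degree polynomials cannot distinguish either quartic term from Gaussian noise. As in \cite{SW}, this noise also bounds the norms of polynomials from below.

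\section{Discussion}

\paragraph{What determines difficulty.}
Above the critical reach, dimension, analyticity and separation determine the worst-case cost up to a polynomial. Below it, two nearly isometric instances can have polynomial and superpolynomial cost in the kernel regime. A large ambient dimension can therefore help the learner.

\paragraph{Scope.}
For exact separation we bound the number of updates; the number of samples needed to trigger them depends on $\mu$. We have not estimated the exponent in Theorem~\ref{thm:gen}. The lower bound for smooth manifolds uses an adversarial distribution, and the case of the volume measure remains open.

\paragraph{Beyond the kernel regime.}
Theorem~\ref{thm:hard} says nothing about networks that learn features. Its instances give a geometric test of whether feature learning lets depth achieve what no tangent kernel can.

\begin{thebibliography}{99}\small
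\bibitem{ADHLW} S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
\bibitem{BW} R. Baraniuk, M. Wakin. Random projections of smooth manifolds. Found. Comput. Math., 2009.
\bibitem{Bar} A. Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.
\bibitem{BK} P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. Preprint, 2025.
\bibitem{BGW} S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.
\bibitem{CG} Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. NeurIPS, 2019.
\bibitem{CJLZ} M. Chen, H. Jiang, W. Liao, T. Zhao. Efficient approximation of deep ReLU networks for functions on low dimensional manifolds. NeurIPS, 2019.
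\bibitem{CCZG} Z. Chen, Y. Cao, D. Zou, Q. Gu. How much over-parameterization is sufficient to learn deep ReLU networks? ICLR, 2021.
\bibitem{DFS} A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.
\bibitem{DGJS} S. Dirksen, M. Genzel, L. Jacques, A. Stollenwerk. The separation capacity of random neural networks. JMLR, 2022.
\bibitem{Fed} H. Federer. Curvature measures. Trans. Amer. Math. Soc., 1959.
\bibitem{FMN} C. Fefferman, S. Mitter, H. Narayanan. Testing the manifold hypothesis. J. Amer. Math. Soc., 2016.
\bibitem{FK} A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
\bibitem{GMMM} B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. When do neural networks outperform kernel methods? NeurIPS, 2020.
\bibitem{JT} Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
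\bibitem{KWW} B. Kiani, J. Wang, M. Weber. Hardness of learning neural networks under the manifold hypothesis. NeurIPS, 2024.
\bibitem{KWB} D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636, 2019.
\bibitem{LY} Y. Liu, J. Yang. Two-layer random ReLU networks can separate disjoint classes. arXiv:2611.04211, 2026.
\bibitem{NN} H. Narayanan, P. Niyogi. On the sample complexity of learning smooth cuts on a manifold. COLT, 2009.
\bibitem{Pope} P. Pope, C. Zhu, A. Abdelkader, M. Goldblum, T. Goldstein. The intrinsic dimension of images and its impact on learning. ICLR, 2021.
\bibitem{SW} T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. Ann. Statist., 2022.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WBGW} T. Wang, S. Buchanan, D. Gilboa, J. Wright. Deep networks provably classify data on curves. NeurIPS, 2021.
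\end{thebibliography}

\appendix
\section*{Appendices: Summary of Contents}
Appendix~\ref{app:dyn} proves Proposition~\ref{prop:dyn}. Appendices~\ref{app:an} and~\ref{app:gen} construct the certificates for Theorems~\ref{thm:main} and~\ref{thm:gen}. Appendix~\ref{app:low} proves Theorems~\ref{thm:hard} and~\ref{thm:opt}. The constants $c,C>0$ may change from line to line and never depend on $d$ or $n_0$.

\section{From Certificates to Trained Networks}\label{app:dyn}

Constants in this section are absolute. Let $\varphi(\nu)=\arccos((1-\nu/\pi)\cos\nu+\pi^{-1}\sin\nu)$, with iterates $\varphi^{(\ell)}$, and define
\[
\psi(\cos\nu)=\frac12\sum_{\ell=0}^{L-1}\cos\varphi^{(\ell)}(\nu)\prod_{\ell'=\ell}^{L-1}\Big(1-\frac{\varphi^{(\ell')}(\nu)}\pi\Big).
\]
We use the following published estimates, for fixed unit vectors $x,x'$.

\paragraph{Initialization \cite[Theorem B.3, Lemmas C.12 and D.2]{BGW}.}
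For $\ell\ge1$ we have $\varphi^{(\ell)}\le\min(\pi/2,C/\ell)$. If $t\ge C\log n$ and $n\ge Ct^4L$, then with probability at least $1-e^{-ct}$,
\begin{equation}\label{eq:ntk}
\big|\ip{\nabla f_{\theta_0}(x)}{\nabla f_{\theta_0}(x')}-n\psi(\ip x{x'})\big|\le t^2\sqrt{nL^3},\qquad|f_{\theta_0}(x)|\le\sqrt t.
\end{equation}
The second bound holds because the output is conditionally Gaussian, and the last hidden layer has norm at most $2$ with this probability.

\paragraph{Linearization \cite[Lemma 4.1]{CG}.}
Let $\omega\le cL^{-6}(\log n)^{-3/2}$. With probability at least $1-CL^2\exp(-cn\omega^{2/3}L)$, all $\theta,\theta'$ within distance $\omega$ of $\theta_0$ satisfy
\begin{equation}\label{eq:lin}
|f_{\theta'}(x)-f_\theta(x)-\ip{\nabla f_\theta(x)}{\theta'-\theta}|\le C\omega^{4/3}L^3\sqrt{n\log n}.
\end{equation}
In \cite{CG} the last layer is parameterized by $W^{L+1}/\sqrt n$, so the neighborhood there contains ours.

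\begin{lemma}\label{lem:coef}
We have $\psi(s)=\sum_jb_js^j$ with $b_j\ge L^{-C}4^{-j}$.
\end{lemma}
\begin{proof}
Let $k_0(s)=\frac12+\frac1\pi\arcsin s$ and $k_1(s)=\cos\varphi(\arccos s)$. Since $k_1'=k_0$ and $k_1(0)=1/\pi$, both have nonnegative Taylor coefficients. So does each summand of
\[
2\psi=\sum_\ell k_1^{(\ell)}\prod_{\ell'\ge\ell}k_0\circ k_1^{(\ell')}.
\]
The last summand has constant term at least $1/(2\pi)$. The first dominates, coefficient by coefficient,
\[
s\,k_0(s)\Big(\frac12+\frac s{2\pi}\Big)\prod_{\ell'=2}^{L-1}\Big(1-\frac{\varphi^{(\ell')}(\pi/2)}\pi\Big).
\]
The product over $\ell'$ is at least $L^{-C}$. In the remaining factor, the coefficient of $s^j$ is at least $cj^{-3/2}$ for each $j\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dyn}]
Put $\omega=n^{-7/16}$, $\epsilon=1/(n\sqrt{n_0})$ and $t=C(D\log(nn_0)+\log(1/\delta))$. Let $X$ be the union of $\epsilon$-nets of the two classes. For $C_0$ large, the right side of \eqref{eq:lin} is at most $0.1$. By a union bound, with probability at least $1-\delta$, both \eqref{eq:ntk} and \eqref{eq:lin} hold throughout $X$, and $\|W^1\|_F\le2\sqrt{n_0}$ at initialization. We work on this event.

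\emph{Gradient bound.} Let $x\in X$, $|\theta-\theta_0|\le\omega/2$ and $|v|=\omega/2$. Three applications of \eqref{eq:lin} give $|\ip{\nabla f_\theta(x)-\nabla f_{\theta_0}(x)}v|\le0.3$. Since $\psi(1)=L/2$, it follows that
\[
|\nabla f_\theta(x)|\le\sqrt{nL}+0.6/\omega\le G:=2\sqrt{nL}.
\]

\emph{A separating network.} Let $v=\sum_xa_xf_\star(x)\nabla f_{\theta_0}(x)$ be the point of least norm in the convex hull of the signed gradients over $X$. Then $f_\star(x)\ip{\nabla f_{\theta_0}(x)}v\ge|v|^2$ on $X$. Put $m_j=\sum_xa_xf_\star(x)x^{\otimes j}$. The certificate gives
\[
1\le\sum_j\ip{T_j}{m_j}\le\Gamma\max_j2^{-j}\|m_j\|_F.
\]
By \eqref{eq:ntk} and Lemma~\ref{lem:coef},
\[
|v|^2\ge n\sum_jb_j\|m_j\|_F^2-t^2\sqrt{nL^3}\ge nL^{-C}\Gamma^{-2}.
\]
Thus $\theta^*=\theta_0+(\sqrt t+3)v/|v|^2$ satisfies
\[
R:=|\theta^*-\theta_0|\le L^C\Gamma\sqrt{t/n}\le\omega/8,
\]
and \eqref{eq:lin} gives $f_\star f_{\theta^*}\ge2.9$ on $X$.

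\emph{Progress at an update.} Suppose $|\theta-\theta^*|\le R$ and an update occurs at $x$, with label $y$. Choose $\bar x\in X$ in the same class with $|x-\bar x|\le\epsilon$. Form $\bar\theta$ from $\theta$ by adding $W^1(x-\bar x)\bar x^\top$ to $W^1$. Then $|\bar\theta-\theta|\le3/n$, and $(\bar\theta,\bar x)$ has the same preactivations as $(\theta,x)$. The two gradients differ only in their first blocks, which are $\beta\bar x^\top$ and $\beta x^\top$ for a common vector $\beta$. So they have equal norms and differ by at most $\epsilon G$. Applying \eqref{eq:lin} at $\bar x$ to the pair $\bar\theta,\theta^*$ gives
\[
y\ip{\nabla f_\theta(x)}{\theta^*-\theta}\ge2.9-1-0.1-3G/n-\epsilon GR\ge1.
\]
The step size is $G^{-2}$, so the update decreases $|\theta-\theta^*|^2$ by at least $G^{-2}$. By induction, the iterates stay within $R$ of $\theta^*$, and there are at most $G^2R^2\le L^C\Gamma^2t$ updates.
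\end{proof}

\section{Certificates for Analytic Manifolds}\label{app:an}

Write $\M=\M_+$, and note that $\tau\le1$. Fix equally spaced numbers
\[
r/2<\tau_0<\tau_1<\tau_2<\tau.
\]
Constants depend only on $\tau,\varrho,r$. Let $h(y)=\max_{x\in\M}\ip xy$, so that
\begin{equation}\label{eq:dist}
\dist(y,\M)^2=|y|^2+1-2h(y).
\end{equation}
We use two properties of the nearest point map $\pr$ from \cite[Theorem 4.8]{Fed}. It is $\tau/(\tau-a)$-Lipschitz on the closed $a$-neighborhood of $\M$, for each $a<\tau$. Also, if $\pr(p+\nu)=p$, then $\pr(p+\lambda\nu)=p$ whenever $\lambda\ge0$ and $\lambda|\nu|<\tau$.

\subsection{Analyticity of the Distance}

For $p\in\M$, define the seminorm $N_p(z)=\sup_{|u|\le\varrho/2}|\ip z{\gamma_p(u)}|$ on $\C^{n_0}$. It satisfies $N_p(z)\le2|z|$.

\begin{lemma}\label{lem:ext}
There is a constant $r_0\in(0,1/2)$ with the following property. If $\dist(y,\M)\le\tau_2$ and $p=\pr(y)$, there is a holomorphic function $H_y$ on $\{z:N_p(z)<2r_0\}$ such that $|H_y|\le5$ and $H_y(z)=h(y+z)$ for real $|z|<r_0$.
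\end{lemma}
\begin{proof}
The function $u\mapsto\ip y{\gamma_p(u)}$ is bounded by $4$ and has a critical point at $0$. Let $A$ be its Hessian there. Differentiating $\ip{\gamma_p}{\gamma_p}=1$ shows that $\ip p{\gamma_p}$ has Hessian $-I$ at $0$. For $1<\lambda<\tau/\tau_2$, the function $\ip{p+\lambda(y-p)}{\gamma_p}$ is maximized over real $u$ at $0$. Its Hessian is $\lambda A+(\lambda-1)I$, so $A\preceq-(1-\tau_2/\tau)I$.

Consider the map
\[
F_z(u)=u-A^{-1}\nabla_u\ip{y+z}{\gamma_p(u)}.
\]
Cauchy's estimates in at most three complex directions give, for $|u|\le\varrho/4$,
\[
\|DF_z(u)\|_{\rm op}\le C(|u|+N_p(z)),\qquad|F_z(0)|\le CN_p(z).
\]
Choose $r_1$ small, and then $r_0<\min(1/2,\tau-\tau_2)$ small. For $N_p(z)<2r_0$, the map $F_z$ is then a $\frac12$-contraction of $\{|u|\le r_1\}$. Its fixed point $u(z)$ is holomorphic, being a uniform limit of iterates. Put $H_y(z)=\ip{y+z}{\gamma_p(u(z))}$, so that $|H_y|\le4+2r_0$.

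For small real $z$, continuity of $\pr$ gives $\pr(y+z)=\gamma_p(u)$ for a small real $u$. This $u$ is a fixed point of $F_z$. Hence $H_y(z)=h(y+z)$ near $0$. The same argument applies with any number less than $\tau$ in place of $\tau_2$, so $h$ is real analytic on the open $\tau$-neighborhood of $\M$. The identity therefore extends to all real $|z|<r_0$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $h_j$ be the homogeneous term of degree $j$ in the Taylor series of $h$ at $p\in\M$. The polynomial $x\mapsto h_j(x-p)$ has norm at most $5(Cd)^{j/2}$.
\end{lemma}
\begin{proof}
The case $j=0$ is immediate. For $j\ge1$, write $h_j(z)=\ip{T_j}{z^{\otimes j}}$ with $T_j$ symmetric. Cauchy's estimate for $\zeta\mapsto H_p(\zeta z)$ gives $|h_j(z)|\le5(N_p(z)/2r_0)^j$ for all complex $z$.

Let $z$ be a standard complex Gaussian vector, so that $\E|h_j(z)|^2=j!\,\|T_j\|_F^2$. The chart $\gamma_p$ is bounded and $C$-Lipschitz on the ball of radius $\varrho/2$ in $\C^d$. Dudley's inequality therefore gives $\E N_p(z)\le C\sqrt d$. Since $N_p$ is $2$-Lipschitz, Gaussian concentration gives $\E N_p(z)^{2j}\le(C(d+j))^j$. Hence
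\[
\|T_j\|_F^2\le25\,\frac{(C(d+j))^j}{j!}\le25(Cd)^j.
\]
By the binomial expansion, $h_j(x-p)$ has norm at most $3^j\|T_j\|_F$.
\end{proof}

\begin{lemma}\label{lem:chord}
For $p\in\M$, $s\in[0,1]$ and $k\ge1$, there is a real polynomial $D_{k,s}$ of norm at most $(Cd)^k$ with the following property. If $|x|=1$ and the segment from $p$ to $y_s=p+s(x-p)$ stays within distance $\tau_2$ of $\M$, then
\[
|D_{k,s}(x)-\dist(y_s,\M)^2|\le Ce^{-ck}.
\]
\end{lemma}
\begin{proof}
Let $\Omega\subset\C$ be the open $r_0/2$-neighborhood of $[0,1]$. Let $\sigma$ be the conformal map from the unit disc onto $\Omega$ with $\sigma(0)=0$ and $\sigma'(0)>0$. It has real coefficients, $|\sigma|\le2$, and $\sigma(a)=1$ for some $a\in(0,1)$. Let $w_{k,j}$ be the value at $a$ of the Taylor polynomial of degree $k$ of $\sigma^j$. Cauchy's estimate gives $|w_{k,j}|\le2^j/(1-a)$. Define
\[
D_{k,s}(x)=2-2s(1-s)(1-\ip xp)-2\sum_{j\le k}w_{k,j}s^jh_j(x-p).
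\]
Lemma~\ref{lem:taylor} gives the norm bound.

Suppose the segment stays within $\tau_2$ of $\M$. Lemma~\ref{lem:ext} extends $F(\zeta)=h(p+\zeta s(x-p))$ to each disc of radius $r_0/2$ centered on $[0,1]$. The extensions agree on the real axis, so they define a holomorphic function on $\Omega$ bounded by $5$. The Taylor polynomial of degree $k$ of $F\circ\sigma$, evaluated at $a$, is $\sum_{j\le k}w_{k,j}s^jh_j(x-p)$. It differs from $F(1)=h(y_s)$ by at most $5a^{k+1}/(1-a)$. Now use \eqref{eq:dist} and $|y_s|^2=1-2s(1-s)(1-\ip xp)$.
\end{proof}

\subsection{Certificate Construction}

\begin{lemma}\label{lem:local}
For each $p\in\M$ there is a polynomial $P_p\ge0$ of norm at most $B_0=(2d)^{C\log(1/\Delta)}$ such that:
\begin{enumerate}
\item[(a)] $P_p(x)\le1/2$ if $x\in\M$ and $|x-p|\le2\tau_0$;
\item[(b)] $P_p(x)\ge1$ if $|x|=1$ and $\dist(x,\M)\ge\Delta$.
\end{enumerate}
\end{lemma}
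\begin{proof}
Put $b=(\tau_0^2+\tau_1^2)/2$ and $\epsilon=(\tau_1^2-\tau_0^2)/4$. Choose a constant $k_0$ for which the error in Lemma~\ref{lem:chord} is at most $\epsilon$, and $k\le C\log(1/\Delta)$ for which it is at most $\Delta^2/4$. Choose constant integers $m,q$ with $m\ge2/(\tau_2-\tau_1)$ and $m((\tau_0^2+\epsilon)/b)^{2q}\le1/4$. Define
\[
P_p=\sum_{i=1}^m\Big(\frac{D_{k_0,i/m}}b\Big)^{2q}+\Big(\frac{2D_{k,1}}{\Delta^2}\Big)^2.
\]
Submultiplicativity gives the norm bound.

In case (a), each point of the segment $[p,x]$ is within $\tau_0$ of an endpoint, hence of $\M$. Thus $|D_{k_0,i/m}(x)|\le\tau_0^2+\epsilon$ and $|D_{k,1}(x)|\le\Delta^2/4$. The two parts of $P_p(x)$ are each at most $1/4$.

In case (b), suppose first that $[p,x]$ stays within $\tau_2$ of $\M$. Then $D_{k,1}(x)\ge3\Delta^2/4$, and the last term exceeds $1$. Otherwise, let $s_*$ be the first time at which $\dist(y_s,\M)=\tau_2$, and put $i=\lfloor ms_*\rfloor$. Then $\dist(y_{i/m},\M)\ge\tau_2-2/m\ge\tau_1$, so $i\ge1$. Lemma~\ref{lem:chord} applies at $s=i/m$ and gives $D_{k_0,i/m}(x)\ge\tau_1^2-\epsilon>b$.
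\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X$ be the given $r$-net of $\M$. For $p\in X$, put
\[
w_p(x)=\Big(\frac{2+2\ip xp}{4-r^2}\Big)^\ell.
\]
On the sphere the numerator equals $4-|x-p|^2$. So $w_p\ge0$ there, and $w_p\ge1$ when $|x-p|\le r$. Since $r<2\tau_0$, we can choose $\ell\le C\log(4KB_0)$ such that $w_p\le1/(4KB_0)$ when $|x-p|\ge2\tau_0$. Then $\|w_p\|_*\le(4KB_0)^C$. Define
\[
Q=\sum_{p\in X}w_p(1-P_p).
\]
Lemma~\ref{lem:local}(b) gives $Q\le0$ on $\M_-$. For $x\in\M_+$, the terms with $|x-p|\le2\tau_0$ are nonnegative, and one of them is at least $1/2$. The other terms sum to at least $-1/4$. Hence $8Q-1$ is a certificate, of norm at most $K^C(2d)^{C\log(1/\Delta)}$.

We next bound the nets of either class. Applying $\pr$ to chords shows that the class is covered by $K$ intrinsic balls of radius $C$. Its normal curvatures are at most $1/\tau$, so the Gauss equation bounds its sectional curvatures in absolute value by $2/\tau^2$. By the Jacobi equation, its exponential maps are Lipschitz on balls of radius $C$, with a constant independent of $d$. It therefore has $\epsilon$-nets of size $K(C/\epsilon)^d$, and we may take $D=C(d+\log K)$.

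Finally, let $\tau>1/\sqrt2$ and $r=\tau+1/\sqrt2\in(\sqrt2,2\tau)$. A maximal subset with pairwise distances greater than $r$ is an $r$-net. If it has $K$ points, then
\[
0\le\Big|\sum_pp\Big|^2\le K+K(K-1)(1-r^2/2),
\]
so $K\le r^2/(r^2-2)$.
\end{proof}

\section{Certificates for Generated Manifolds}\label{app:gen}

Let $\Phi$ and $A$ generate $\M_+$. Constants depend only on $k,B,\Delta$. Let $E$ be the range of $A$, so that $\dim E\le(k+1)d^k$. The number $R=B\sqrt{k+1}$ bounds $|\Phi|$ on the unit ball, and so $R\ge1$.

For $u\in E$, write $A^\top u=(U_0,\dots,U_k)$ and symmetrize each tensor $U_j$. Let $S(u)$ be the matrix with $d$ rows formed by concatenating the flattenings of $jU_j$, $1\le j\le k$. It is linear in $u$, and
\[
\|S(u)\|_F\le kB|u|,\qquad\nabla_t\ip u{\Phi(t)}=S(u)(1,t,\dots,t^{\otimes(k-1)}).
\]
Integrating along a segment gives, for $t,t^*$ in the unit ball,
\begin{equation}\label{eq:sens}
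|\ip u{\Phi(t^*)-\Phi(t)}|\le\sqrt k\,|S(u)^\top(t^*-t)|.
\end{equation}

Set
\[
\epsilon_0=\Delta/10,\qquad b=10kBR,\qquad\sigma=\frac{\epsilon_0^2}{2\sqrt k},\qquad a=\sigma/b^2.
\]
Fix a continuous $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Let $\Pi$ be the projection onto the unit ball of $\R^d$. On $\Omega=\{(y,t)\in E\times\R^d:|y|\le R,\ |t|\le1\}$, define
\begin{align*}
V_0(y,t)&=\chi(|y-\Phi(t)|^2/\epsilon_0^2),\\
V_{j+1}(y,t)&=V_0(y,t)+\E_\xi\big[\chi(|S\xi|^2/b^2)\,V_j(y,\Pi(t+aS\xi))\big].
\end{align*}
Here $\xi$ is a standard Gaussian vector and $S=S(y-\Phi(t))$, so that $\|S\|_F\le b/5$. Each $V_j$ is nonnegative, and it vanishes unless $y$ is within $2\epsilon_0$ of the image of the unit ball under $\Phi$.

\begin{lemma}\label{lem:search}
Suppose $|t^*|\le1$, $|y-\Phi(t^*)|\le\epsilon_0/2$ and $|t-t^*|^2\le j\sigma^2/b^2$. Then $V_j(y,t)\ge10^{-j}$.
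\end{lemma}
\begin{proof}
We use induction on $j$. Put $u=y-\Phi(t)$. If $|u|\le\epsilon_0$, then $V_j\ge V_0=1$; this covers $j=0$. Otherwise,
\[
\ip u{\Phi(t^*)-\Phi(t)}\ge|u|^2-|u|\epsilon_0/2\ge\epsilon_0^2/2.
\]
By \eqref{eq:sens}, the Gaussian variable $\ip{S\xi}{t^*-t}$ has standard deviation at least $\sigma$. It exceeds $\sigma$ with probability at least $0.15$. By Markov's inequality, $|S\xi|>b$ with probability at most $1/25$. So with probability at least $1/10$, we have $|S\xi|\le b$ and
\[
|\Pi(t+aS\xi)-t^*|^2\le|t-t^*|^2-2a\sigma+a^2b^2\le(j-1)\sigma^2/b^2.
\]
Apply the induction hypothesis on this event.
\end{proof}

Call a function \emph{tame} if, for every $\epsilon>0$, it is within $\epsilon$ on its domain of a polynomial whose degree and supremum on the unit ball are at most $C(\epsilon,k,B,\Delta)$. Such a polynomial $q$ has bounded coefficients in orthonormal coordinates, and it satisfies
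\[
|q(z)|+|\nabla q(z)|\le C(1+|z|)^C.
\]
Both facts follow by restricting $q$ to subspaces of bounded dimension. Sums and products of tame functions on bounded sets are tame.

\begin{lemma}\label{lem:tame}
For each fixed $j$, the function $V_j$ is tame on $\Omega$.
\end{lemma}
\begin{proof}
For $V_0$, apply the Weierstrass theorem to $\chi$. Suppose $V_j$ is tame. We have $\Pi t=t\,m(|t|^2)$ for a fixed continuous function $m$, and the approximants of $V_j$ are Lipschitz on bounded sets. Approximating $m$ shows that $V_j(y,\Pi t)$ is tame on $\{|y|\le R,\ |t|\le1+2ab\}$. Let $q$ approximate it there within $\epsilon$.

By the weighted Weierstrass theorem, polynomial multiples of $e^{-s}$ are dense in $C_0[0,\infty)$. So for any $\epsilon'>0$ there is a polynomial $\tilde\chi$ with $|\chi(s)-\tilde\chi(s)|\le\epsilon'e^s$ for $s\ge0$. The function
\[
\E_\xi\big[\tilde\chi(|S\xi|^2/b^2)\,q(y,t+aS\xi)\big]
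\]
is a polynomial in $(y,t)$ of bounded degree. On $\Omega$, it differs from $V_{j+1}-V_0$ by at most
\[
\epsilon+\epsilon'\,\E\big[e^{|S\xi|^2/b^2}|q(y,t+aS\xi)|\big]\le\epsilon+C(\epsilon)\epsilon'.
\]
The last step uses $\E e^{2|S\xi|^2/b^2}\le2$, which follows from $\|S\|_F\le b/5$. Now take $\epsilon'$ small. The polynomial is then bounded on $\Omega$, which contains the unit ball.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $J=\lceil b^2/\sigma^2\rceil$, let $P$ be the orthogonal projection onto $E$, and let $I$ be a fixed finite $\epsilon_0/2$-net of $[1,R]$. For unit $x$, define
\[
Z(x)=\chi\big((1-|Px|^2)/\epsilon_0^2\big)\sum_{\lambda\in I}V_J(\lambda Px,0).
\]
If $x\in\M_+$, then $Px=x$ and some $\lambda x$ is within $\epsilon_0/2$ of a point $\Phi(t^*)$. Lemma~\ref{lem:search} gives $Z(x)\ge10^{-J}$.

If $Z(x)>0$, then $|x-Px|\le2\epsilon_0$ and $|\lambda Px-\Phi(t)|\le2\epsilon_0$ for some $\lambda\ge1$ and $|t|\le1$. So $|x-\Phi(t)/\lambda|\le4\epsilon_0$, and $\dist(x,\M_+)\le8\epsilon_0<\Delta$. Hence $Z=0$ on $\M_-$.

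By Lemma~\ref{lem:tame}, $Z$ is within $10^{-J}/4$ of $q(Px)$, where $q$ is a polynomial on $E$ with bounded degree and coefficients. Therefore $4\cdot10^Jq(Px)-2$ is a certificate of norm at most $C(\dim E)^C$. Finally, each class is a $C$-Lipschitz image of a subset $\{|\Phi|\ge1\}$ of the unit ball, so we may take $D=Cd$.
\end{proof}

\section{Lower Bounds}\label{app:low}

By \cite[Theorem 4.18]{Fed}, a compact submanifold has reach at least $\tau$ if and only if
\begin{equation}\label{eq:fed}
\dist(x'-x,T_x\M)\le\frac{|x'-x|^2}{2\tau}\qquad\text{for all }x,x'\in\M.
\end{equation}
It suffices that any two points lie on a curve in $\M$ satisfying \eqref{eq:fed}.

\begin{lemma}\label{lem:curve}
Let $c_0$ traverse a round circle of radius $R_0>\tau$ once at constant speed. There is $\eta_0>0$, independent of the ambient dimension, such that every closed curve within $\eta_0$ of $c_0$ in $C^2$ is regular, injective and satisfies \eqref{eq:fed}.
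\end{lemma}
\begin{proof}
For nonzero $s$ of size at most half the period, write
\[
c(\theta+s)-c(\theta)=sA=sc'(\theta)+s^2B.
\]
By Taylor's formula, $A$, $B$ and $c'(\theta)$ are within $\eta_0$ of their values for $c_0$. For $c_0$, both $|A|$ and $|c_0'|$ are bounded below. So the quotient $2\dist(B,\R c'(\theta))/|A|^2$ tends uniformly to its value $1/R_0$ for $c_0$ as $\eta_0\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\paragraph{Construction.}
Fix small constants $\epsilon,\eta>0$ depending on $\tau$, and put $\rho=\sqrt{1-\epsilon^2}$. For $t\in\Sph^d$, define the unit vectors
\[
v_+(t)=(\rho t^{\otimes2},\epsilon t^{\otimes4},0),\qquad v_-(t)=(\rho t^{\otimes2},0,\epsilon t^{\otimes4}).
\]
Let $G=(G_1,G_2,G_3)$ be a standard Gaussian matrix with $n_0=Cd$ rows. Put $z_\pm(t)=Gv_\pm(t)$ and $x_\pm=z_\pm/|z_\pm|$. Let $\M_\pm$ be the image of $x_\pm$, and let $\mu_\pm$ be the law of $x_\pm(t)$ for uniform $t$.

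For a subspace $E\subset\R^{d+1}$ of dimension at most three, let $W_E=E^{\otimes2}\oplus E^{\otimes4}\oplus E^{\otimes4}$. The union of the unit spheres of these spaces is a Lipschitz image of a bounded subset of $\R^{O(d)}$, so its Gaussian width is $O(\sqrt d)$. Take $C$ large. By the matrix deviation inequality \cite[Section 9.1]{Ver}, with probability tending to one,
\begin{equation}\label{eq:rip}
(1-\eta)|v|\le|Gv|/\sqrt{n_0}\le(1+\eta)|v|\qquad\text{for all $E$ and all }v\in W_E.
\end{equation}

\paragraph{Geometry.}
Restrict $x_\pm$ to a great circle, with antipodal points identified. By \eqref{eq:rip}, the resulting curve is, up to an isometry, $O(\epsilon+\eta)$-close in $C^2$ to the curve $t^{\otimes2}$. The latter is a round circle of radius $1/\sqrt2$, traversed at speed $\sqrt2$. Any two points, and any tangent vector, lie on a great circle. So Lemma~\ref{lem:curve} shows that $x_\pm$ embeds $\mathbb{RP}^d$ with reach at least $\tau$ and diameter at most $3$.

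For the charts, let $u$ range over a small ball in the complexification of $t^\perp$, and put
\begin{equation}\label{eq:chart}
t(u)=\frac{t+u}{\sqrt{1+\ip uu}}.
\end{equation}
The vector $v_\pm(t(u))$ lies in the complexification of $W_E$, where $E$ is spanned by $t$, $\operatorname{Re}u$ and $\operatorname{Im}u$. By \eqref{eq:rip}, $z=z_\pm(t(u))$ is within $O(|u|\sqrt{n_0})$ of $z_\pm(t)$. So $z/\sqrt{\ip zz}$ is holomorphic and bounded by $2$ on a ball of absolute radius. Its differential at $0$ has singular values at least $1$, and precomposing with a linear contraction makes it an isometry.

Next, $x_+(t)-x_-(t')=G(\alpha v_+(t)-\alpha'v_-(t'))/\sqrt{n_0}$ for scalars $\alpha,\alpha'\ge1/(1+\eta)$. The second block of the vector in parentheses has norm $\alpha\epsilon$. So the separation is at least $\Delta=\epsilon/2$, which proves (i).

By \eqref{eq:rip}, the map $v_\pm(t)\mapsto x_\pm(t)$ changes distances by a factor $1\pm O(\eta)$. Since $\ip{I\otimes I}{t^{\otimes4}}=1$, the linear functional $\epsilon^{-1}(0,I\otimes I,-I\otimes I)$ is a certificate for the images of $v_\pm$. This proves (ii).

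\paragraph{Moments.}
Fix an integer $a>2s$ and put $\ell=24a$. For fixed $G$ and uniform $t$, let $\lambda_\pm$ be the law of $z_\pm(t)$. Let $\lambda_0$ be the law of $\rho G_1t^{\otimes2}+\epsilon\xi$, where $\xi$ is an independent standard Gaussian vector. We write $\lambda(q)=\int q\,d\lambda$, and $\|q\|$ for the $L^2$ norm under $\mathcal N(0,I_{n_0})$.

Let $H_\alpha$ be the orthonormal Hermite polynomials. If $z,z'$ are standard Gaussian vectors with cross-covariance $\kappa I$, then $\E H_\alpha(z)H_\alpha(z')=\kappa^{|\alpha|}$. Put $w=\ip t{t'}$ for independent uniform $t,t'$. Averaging first over $G$ and the noise gives, for $|\alpha|=j$,
\begin{align*}
\E_G\lambda_0(H_\alpha)^2&=\E(\rho^2w^2)^j\le C_jd^{-j},\\
\E_G\big(\lambda_\pm(H_\alpha)-\lambda_0(H_\alpha)\big)^2&=\E\big[(\rho^2w^2+\epsilon^2w^4)^j-(\rho^2w^2)^j\big]\\
&\le j\,\E w^{2j+2}\le C_jd^{-j-1}.
\end{align*}
There are at most $n_0^j=(Cd)^j$ such $\alpha$. Sum over $|\alpha|\le\ell$, and apply the Markov and Cauchy--Schwarz inequalities. With probability tending to one, every polynomial $q$ of degree at most $\ell$ satisfies
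\begin{equation}\label{eq:mom}
|\lambda_0(q)|\le(\log d)\|q\|,\qquad|\lambda_\pm(q)-\lambda_0(q)|\le d^{-1/4}\|q\|.
\end{equation}
We work on this event and \eqref{eq:rip}, with $d$ large. The symbol $\lesssim$ hides a factor $(\log d)^{C(s,\tau)}$.

\paragraph{Comparison of norms.}
We claim that $\|q\|\lesssim\|q\|_{L^2(\lambda_0)}$ whenever $\deg q\le\ell$. We use induction on the degree, the constant case being trivial. For fixed $t$, the function $q(\rho G_1t^{\otimes2}+\epsilon\xi)$ has degree at most $\ell$ in $\xi$. Its Hermite expansion gives $\epsilon^2\lambda_0(|\nabla q|^2)\le\ell\lambda_0(q^2)$. Let $\bar q$ be the Gaussian mean of $q$. The Poincar\'e inequality and the induction hypothesis for the partial derivatives give
\[
\|q-\bar q\|\le\|\nabla q\|\lesssim\|\nabla q\|_{L^2(\lambda_0)}\lesssim\|q\|_{L^2(\lambda_0)}.
\]
By \eqref{eq:mom}, also $|\bar q|\le|\lambda_0(q)|+(\log d)\|q-\bar q\|$. This proves the claim.

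Now let $\deg q\le6a$. Gaussian hypercontractivity, \eqref{eq:mom} and the claim give $\lambda_\pm(q^2)\gtrsim\|q\|^2$ and $\lambda_\pm(q^4)\lesssim\|q\|^4$. By H\"older's inequality,
\begin{equation}\label{eq:l1}
\lambda_\pm(|q|)\gtrsim\|q\|.
\end{equation}

\paragraph{Polynomials have trivial risk.}
Put $\mathcal R(q)=\frac12\lambda_+([1-q]_+)+\frac12\lambda_-([1+q]_+)$ and $\beta=\lambda_+(q)-\lambda_-(q)$. By \eqref{eq:mom}, $|\beta|\le2d^{-1/4}\|q\|$. We have $\mathcal R(q)\ge1-\beta/2$. By \eqref{eq:l1}, we also have
\[
\mathcal R(q)\ge\tfrac12\lambda_+([-q]_+)+\tfrac12\lambda_-([q]_+)=\tfrac14\big(\lambda_+(|q|)+\lambda_-(|q|)-\beta\big)\gtrsim\|q\|.
\]
If $\mathcal R(q)\le1$, it follows that $\|q\|\lesssim1$ and $\beta=o(1)$. Thus $\mathcal R(q)\ge1-o(1)$, uniformly over polynomials of degree at most $6a$.

\paragraph{Kernel predictors.}
A function as in (iii) has the form $g(x)=\sum_j\ip{T_j}{x^{\otimes j}}$ with $\sum_j\|T_j\|_F^2/b_j\le d^{2s}$. The hinge loss is $1$-Lipschitz. So it remains to approximate $g(z/|z|)$ within $o(1)$, in both $L^1(\lambda_\pm)$, by one polynomial of degree at most $6a$.

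Let $g_>$ be the sum of the terms with $j\ge2a$, and let $\varsigma$ be its sign. For independent $x,x'\sim\mu_\pm$, the Cauchy--Schwarz inequality gives
\[
\E|g_>(x)|\le d^s\Big(\sum_{j\ge2a}b_j\E\big[\varsigma(x)\varsigma(x')\ip x{x'}^j\big]\Big)^{1/2}\le d^s\big(\E\ip x{x'}^{2a}\big)^{1/2}.
\]
By \eqref{eq:rip}, $\ip x{x'}^{2a}\le(2/n_0)^a\ip z{x'}^{2a}$. Applying \eqref{eq:mom} with $x'$ fixed gives $\E\ip x{x'}^{2a}\lesssim d^{-a}$. Hence $\E|g_>|\lesssim d^{s-a/2}=o(1)$.

For $j<2a$, we have $\|T_j\|_F\le d^s$ and
\[
\ip{T_j}{x^{\otimes j}}=\ip{T_j}{(z/\sqrt{n_0})^{\otimes j}}(1+\upsilon)^{-j/2},\qquad\upsilon=|z|^2/n_0-1.
\]
On the supports, $|\upsilon|\le1/2$. Replace $(1+\upsilon)^{-j/2}$ by its Taylor polynomial of degree $2a-1$. The result has degree at most $6a$ in $z$, and the error is at most $Cd^s\upsilon^{2a}$. By \eqref{eq:mom}, $\lambda_\pm(\upsilon^{2a})\lesssim\|\upsilon^{2a}\|\lesssim d^{-a}$. This proves (iii).\qed

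\subsection{Proof of Theorem~\ref{thm:opt}}

Put $j=\lfloor\frac1{10}\log(1/\Delta)\rfloor$ and $N=\lfloor d^{j/4}/2\rfloor$. Since $N^2e^{-\sqrt d/2}<1$, a random choice gives $w_1,\dots,w_N\in\Sph^d$ with $|\ip{w_a}{w_b}|\le d^{-1/4}$ for $a\ne b$. The matrices $(\ip{w_a}{w_b}^j)$ and $(\ip{w_a}{w_b}^{2j})$ have unit diagonal, and their absolute off-diagonal row sums are at most $1/2$.

Fix a labeling. By diagonal dominance, there are coefficients $|c_a|\le4\Delta$ such that
\[
F(t)=\sum_ac_a\ip{w_a}t^{2j}
\]
equals $0$ at the positively labeled $w_a$ and $-2\Delta$ at the others. The Gram matrix of the tensors $w_a^{\otimes j}$ has norm at most $3/2$. So for complex $|z|\le3$ and small $\Delta$,
\[
|F(z)|\le4\Delta\sum_a|\ip{w_a^{\otimes j}}{z^{\otimes j}}|^2\le6\Delta\,9^j\le\sqrt\Delta.
\]

Let $F_+=F$ and $F_-=F+2\Delta$. Let $\M_\pm\subset\Sph^{d+1}$ be the image of $\Sph^d$ under
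\[
\Psi_\pm(t)=(t\cos F_\pm(t),\ \sin F_\pm(t)).
\]
Each point $(w_a,0)$ lies in the class given by its label. By Cauchy's estimates, $\Psi_\pm$ is $O(\sqrt\Delta)$-close in $C^2$ to $t\mapsto(t,0)$ on the complex ball of radius $2$. Lemma~\ref{lem:curve} gives reach at least $\tau$. Composing with \eqref{eq:chart} and a linear map of norm at most $2$ gives charts with $\varrho=1/20$.

For small $\Delta$, the function $F$ is $\frac12$-Lipschitz on $\Sph^d$, and
\[
|\Psi_+(t)-\Psi_-(t')|\ge\tfrac34\max\big(|t-t'|,\ |F(t')+2\Delta-F(t)|\big)\ge\Delta.
\]
This proves the first assertion.

For the second, take $e^{cd}$ unit vectors with pairwise inner products at most $1/2$. Fix a smooth function $\beta$ that vanishes on $(-\infty,0.9]$ and has $\beta(1)=1$. Let
\[
F(t)=-2\Delta\sum_{a\text{ labeled negative}}\beta(\ip{w_a}t).
\]
The summands have disjoint supports on the sphere, so the derivatives of order $m$ are at most $C_m\Delta$ there. For a small constant $\Delta$, the arguments above for reach and separation apply unchanged.\qed

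\end{document}
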